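\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\Xt{\tilde{X}}
\def\bt{\tilde{\beta}}
\def\ct{\tilde{c}}

\title{Covering Numbers with Operational Costs: A Proof by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the covering number bound of Tulabandhula and Rudin for linear models under a norm constraint and linear constraints. The original proof approximates a model's predictions by random sampling, and then uses a spectral argument to show that the approximation obeys the constraints. We instead round each coefficient up or down, so that the constraints are preserved automatically. The proof consists of one deterministic lemma and H\"older's inequality. It yields the original theorem with its exact constants, and also a stronger statement: no eigenvalue is involved, and the required grid resolution is linear rather than quadratic in the inverse margin of the constraints.
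\end{abstract}

\section{Introduction}

A practitioner who knows roughly what a decision should cost can rule out the predictive models that disagree with that knowledge. \citet{TR13} showed that this often places linear constraints on the model's coefficients. Their main result (Theorem 6 of that paper) bounds the covering number of the constrained class by the number of integer points in a polyhedron. The size of the polyhedron depends on the margins of the constraints and on the smallest eigenvalue of a scaled Gram matrix. We consider three questions about this result:
\begin{enumerate}
\item[Q1.] Can a single argument provide both the approximation and the constraints?
\item[Q2.] Is the eigenvalue needed?
\item[Q3.] How fine must the grid of coefficients be?
\end{enumerate}

The only earlier proof we know is the original one; the theorem is restated unchanged by \citet{TR14}. After a rescaling, that proof uses three lemmas and a corollary. Following \citet{Zhang02}, it first applies Maurey's sampling argument \citep{Pisier81,Barron93} to find a grid point whose \emph{predictions} are close to those of a given model, and extends this to signed coefficients. It then inverts the design matrix, through an eigenvalue inequality, to conclude that the \emph{coefficients} are close as well.

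Our proof has no inversion stage. We start at the given coefficients and take the same kind of step as in Maurey's argument, but we stop each step when the increasing coordinate reaches an integer. The coefficients then never leave their grid cell, so there is nothing to recover afterwards. This answers Q1, and it shows for Q2 that the eigenvalue can be dropped. For Q3, the resolution that this argument requires is optimal in the worst case up to a factor of three.

Section~\ref{sec:setup} sets up notation. Section~\ref{sec:demo} gives two small examples, and Section~\ref{sec:connections} describes the earlier work on rounding that is closest to ours. The theorem and its complete proof are in Section~\ref{sec:bound}, which depends only on the notation of Section~\ref{sec:setup}.

\section{The Hypothesis Space and Its Discretization}\label{sec:setup}

The setting is that of \citet{TR13}. Let $2\le r\le\infty$ and $1/r+1/q=1$, and let $X_b,B_b>0$. The sample $S$ consists of $x_1,\dots,x_n\in\R^p$ with $\|x_i\|_r\le X_b$. These are the rows of a matrix $X$ with columns $h_1,\dots,h_p$. Given vectors $c_\nu=(c_{j\nu})_j\in\R^p$ and margins $\delta_\nu>0$, define
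\[
\B:=\{\beta\in\R^p:\ \|\beta\|_q\le B_b,\ \ c_\nu^T\beta+\delta_\nu\le1\ \text{ for }\nu=1,\dots,V\}.
\]
The restriction to $S$ of the corresponding class of linear functions is $\F_{|S}:=\{X\beta:\beta\in\B\}$. The covering number $N(t,\F_{|S},\|\cdot\|_2)$ is the least number of closed Euclidean balls of radius $t$, centered anywhere in $\R^n$, whose union contains $\F_{|S}$.

The bound is stated in scaled coordinates, whose definition presupposes $h_j\ne0$:
\[
s_j:=\frac{\|h_j\|_r}{n^{1/r}X_bB_b},\qquad
\bt_j:=s_j\beta_j,\qquad
\tilde h_j:=\frac{h_j}{s_j},\qquad
\ct_{j\nu}:=\frac{c_{j\nu}}{s_j}.
\]
With $\Xt:=[\tilde h_1\cdots\tilde h_p]$, we have $\Xt\bt=X\beta$ and $\ct_\nu^T\bt=c_\nu^T\beta$. For a positive integer $L$, let
\[
P^L:=\{k\in\Z^p:\|k\|_1\le L\},\qquad
P_c^L:=\{k\in P^L:\ct_\nu^Tk\le L\ \text{ for }\nu=1,\dots,V\}.
\]
A point $k$ stands for the model with scaled coefficients $k/L$. Finally, the inverse margin of the constraints is
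\[
\rho:=\max_{\nu=1,\dots,V}\frac{\|\ct_\nu\|_1}{\delta_\nu}.
\]

\section{Conceptual Demonstrations}\label{sec:demo}

In both examples, $n=1$, $x_1=(1,\dots,1)$, $(r,q)=(\infty,1)$ and $X_b=B_b=1$, so that every $s_j$ equals $1$. All margins $\delta_\nu$ equal $1$.

\subsection{Accurate Predictions Do Not Imply the Constraints}

Let $p=2$, and impose $2(\beta_1-\beta_2)+1\le1$. The model $\beta=(1/2,1/2)$ is feasible. The point $k=(L,0)$ reproduces its prediction exactly, yet $k\notin P_c^L$ however large $L$ is. An argument that controls only predictions therefore needs a condition on the design, which is the role of the eigenvalue in the original proof.

\subsection{The Grid Must Resolve the Margin}\label{sec:sharp}

Let $p\ge3$ and $M=2^{p-1}$, and impose $\pm M(\beta_j-2\beta_{j+1})+1\le1$ for $j=1,\dots,p-1$. Then $\rho=3M$. The set $\B$ consists of the multiples of $(2^{p-1},\dots,2,1)$ in the unit $\ell_1$ ball, so $\F_{|S}=[-1,1]$.

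Suppose $2\le L<\rho/3$. Any $k\in P_c^L$ has $|k_j-2k_{j+1}|\le L/M<1$, so $k_j=2k_{j+1}$ for all $j<p$. Then $M|k_p|=|k_1|\le L<M$, which forces $k=0$. Thus $|P_c^L|=1$, while a single ball of radius $L^{-1/2}$ cannot cover $[-1,1]$. We will see that $|P_c^L|$ balls of this radius do suffice once $L\ge\rho$.

\section{Connections to Sampling Without Replacement}\label{sec:connections}

Lemma~\ref{lem:round} below says that Maurey's error bound can be attained while rounding each coordinate to a neighboring integer. This inequality is known. It follows from results in survey sampling that compare designs without replacement to sampling with replacement, such as those of \citet{Gabler81} for Sampford's design and \citet{CRG17} for pivotal sampling. \citet{Tinarrage26} uses the latter comparison for approximate Carath\'eodory bounds, and proves a sharp dimension-dependent inequality by a considerably longer variational argument; see also \citet[Theorem 3.1]{Pinasco26}. Bit-by-bit rounding gives the inequality up to a constant factor \citep[proof of Theorem 1.7]{BN26}, which would not recover the constants needed here.

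We use none of these results, and prove the lemma directly by combining two classical ideas. The move we make is the update of inclusion probabilities in the sampling procedure of \citet{Brewer75}, an instance of the splitting method of \citet{DT98}. The choice of move is greedy, in the spirit of the iterative proof of Maurey's lemma by \citet{Jones92}, so no selection probabilities have to be computed. The scaling by H\"older's inequality is taken from \citet{Zhang02} and \citet{TR13}. Our contribution is the short argument for the lemma and the observation that it replaces all the lemmas of the original proof.

\section{Covering Number Bound with Linear Constraints}\label{sec:bound}

\begin{theorem}[Main result, covering number bound]\label{thm:main}
Let $\epsilon>0$ and $K_0=\lceil X_b^2B_b^2/\epsilon^2\rceil$. For every integer $K\ge\max\{K_0,\rho\}$,
\begin{equation}\label{eq:main}
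N(\sqrt n\,\epsilon,\F_{|S},\|\cdot\|_2)\le
\begin{cases}
\min\{|P^{K_0}|,|P_c^K|\}&\text{if }\epsilon<X_bB_b,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
In particular, \eqref{eq:main} holds for
\begin{equation}\label{eq:oldK}
K=\max\left\{K_0,\left\lceil
\frac{nX_b^2B_b^2}{\lambda_{\min}(\Xt^T\Xt)\Big[\min_{\nu}\frac{\delta_\nu}{\sum_j|\ct_{j\nu}|}\Big]^2}
\right\rceil\right\}
\end{equation}
whenever $\lambda_{\min}(\Xt^T\Xt)>0$.
\end{theorem}

The last assertion is the theorem of \citet{TR13}. When $\lambda_{\min}(\Xt^T\Xt)=0$, as happens whenever $p>n$, the value \eqref{eq:oldK} is not finite. Their statement then retains at most the bounds $|P^{K_0}|$ and $1$, both of which are part of \eqref{eq:main}.

Since $P_c^K$ grows with $K$, the best choice in Theorem~\ref{thm:main} is $K=\max\{K_0,\lceil\rho\rceil\}$. This choice is available for singular designs too, and it never gives a worse bound than \eqref{eq:oldK}. By Section~\ref{sec:sharp}, $\rho$ cannot be replaced by $\alpha\rho$ for any constant $\alpha<1/3$.

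\subsection{Proof of Theorem \ref{thm:main}}

The one lemma we need keeps the coefficients and the predictions close at the same time. Floors, ceilings and inequalities of vectors are taken coordinatewise, and $e_j$ is the $j$th standard basis vector.

\begin{lemma}\label{lem:round}
Let $A$ be a matrix whose columns satisfy $\|a_j\|_2\le b$, let $L$ be a positive integer, and let $\|v\|_1\le L$. Then there is an integer vector $k$ with
\[
\|k\|_1\le L,\qquad \|k-v\|_\infty\le1,\qquad \|A(k-v)\|_2^2\le Lb^2.
\]
\end{lemma}

\begin{proof}
We may assume that $v\ge0$ and $\sum_jv_j=L$: negate $v_j$ and $a_j$ wherever $v_j<0$, append a zero column with coefficient $L-\|v\|_1$, and undo both changes in $k$ at the end. Let
\[
Q:=\Big\{z:\lfloor v\rfloor\le z\le\lceil v\rceil,\ \sum\nolimits_jz_j=L\Big\},\qquad
E(z):=\|A(z-v)\|_2^2.
\]
Starting from $z=v$, where $E=0$, we move within $Q$ until we reach an integer point.

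If $z\in Q$ is not an integer point, its fractional parts sum to an integer $m\ge1$. The weights $g:=(z-\lfloor z\rfloor)/m$ are nonnegative and sum to $1$. Because $\sum_jg_j(a_j-Ag)=0$, expanding the square gives
\[
\sum_jg_j\,E(z+e_j-g)=E(z)+\sum_jg_j\|a_j\|_2^2-\|Ag\|_2^2\le E(z)+b^2.
\]
So for some $j$ with $g_j>0$, the point $z':=z+e_j-g$ has $E(z')\le E(z)+b^2$. By convexity, $E\le E(z)+b^2$ on the whole segment from $z$ to $z'$.

Since $m\ge1$, we have $z'\ge\lfloor z\rfloor+e_j$. We can therefore move along this segment until coordinate $j$ equals $\lceil z_j\rceil=\lfloor z_j\rfloor+1$, and every other coordinate $i$ stays in $[\lfloor z_i\rfloor,z_i]$. The new point lies in $Q$, and $\sum_i\lfloor z_i\rfloor$ has increased by one. This sum is between $0$ and $L$ on $Q$, so after at most $L$ moves we reach an integer point $k\in Q$, and $E(k)\le Lb^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
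Put $b:=\sqrt nX_bB_b$ and let $\beta\in\B$. The entrywise $\ell_r$ norm of $X$ is at most $n^{1/r}X_b$, which says that $\|s\|_r\le1/B_b$. H\"older's inequality now gives
\[
\|\bt\|_1\le\|s\|_r\|\beta\|_q\le1,\qquad
\|\tilde h_j\|_2\le n^{1/2-1/r}\|\tilde h_j\|_r=b.
\]
Hence $\|X\beta\|_2=\|\Xt\bt\|_2\le b$, and one ball centered at $0$ suffices when $\epsilon\ge X_bB_b$.

For an integer $L\ge K_0$, apply Lemma~\ref{lem:round} with $A=\Xt$ and $v=L\bt$. We obtain $k\in P^L$ such that, for all $\nu$,
\[
\Big\|X\beta-\frac{\Xt k}{L}\Big\|_2\le\frac b{\sqrt L}\le\sqrt n\,\epsilon,
\qquad
\ct_\nu^Tk\le L\,\ct_\nu^T\bt+\|\ct_\nu\|_1\le L-(L-\rho)\delta_\nu.
\]
Thus the points $\Xt k/L$ with $k\in P^L$ form a cover, and if $L\ge\rho$, those with $k\in P_c^L$ already do. Taking $L=K_0$ and $L=K$ proves \eqref{eq:main}.

Finally, $\lambda_{\min}(\Xt^T\Xt)\le\|\tilde h_1\|_2^2\le b^2$, so the value \eqref{eq:oldK} is at least $\max\{1,\rho^2\}\ge\rho$. It is therefore one of the admissible values of $K$.
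\end{proof}

\section{Discussion and Conclusion}

With no active constraints, Theorem~\ref{thm:main} is Maurey's covering bound, whose usual proof rests on one averaging identity. We have shown that the same identity, together with a rule for when to stop each step, proves the constrained theorem (Q1). The conditioning of the design plays no part (Q2), and a resolution equal to the inverse margin is enough for the constraints (Q3). The improved count can be substituted for the original one in the entropy integral of \citet{TR13}.

Linearity of the constraints entered in only one inequality. For any set $D$ of scaled coefficients in the unit $\ell_1$ ball, Lemma~\ref{lem:round} covers $\Xt D$ at radius $b/\sqrt L$ using only those $k\in P^L$ that lie within $\ell_\infty$ distance $1$ of $LD$. Other kinds of knowledge about operational costs, including quadratic constraints, therefore lead to integer point counts in the same way.

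\end{document}
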